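# The Size of Prototype-based Domain Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Prototype-based Domain Description (PDD) rule is a one-class classifier with a neighbor count $k$ and a threshold $\theta$. Its consistent subsets have been observed to shrink as $k$ grows. This work determines the rate. For every set of $n$ objects in a metric space of dimension $d>1$, the minimum size of a consistent subset, averaged over any range of thresholds $[\tau,2\tau]$, is $O(n/k^{1/d})$. The bound is tight in $\mathbb R^d$, and neither the averaging nor the finite dimension can be dropped. The CPDD algorithm attains it with no logarithmic loss. For random data in $\mathbb R^d$, $d\ge2$, an exact limit law is proved: on a logarithmic threshold axis, the limiting curve of the relative subset size encloses area $\kappa_d\,k^{-1/d}$, where $\kappa_d$ does not depend on the density of the data. For the condensed nearest neighbor domain description the corresponding area is $1/d$, with no decay in $k$.

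**Index Terms**—One-class classification, data set condensation, doubling metrics, random geometric graphs.

## 1 Introduction

A simple one-class classifier accepts an object when at least $k$ training objects lie within distance $\theta$ of it. This is the Nearest Neighbor Domain Description (NNDD) rule under the infinity norm [2], and the objects it rejects are the distance-based outliers of [3]. Angiulli's PDD rule [1] makes the same decisions on the training set by means of a union of balls. Each ball is centered at a training object $x$, called a prototype, and has radius $\theta-r(x)$, where $r(x)$ is the distance from $x$ to its $k$-th nearest neighbor. Any set of prototypes whose balls cover the accepted training objects is called consistent.

It is proved in [1] that a minimum consistent subset is hard to approximate, and that the greedy algorithm CPDD comes within a factor $1+\ln n$ of it. How large that minimum is, however, is studied only by experiment. There the threshold is swept over a range, and the area under the curve of the relative subset size is found to fall with $k$ for PDD and to rise for condensed NNDD. The question asked here is whether this decay is guaranteed, and what law it follows.

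Three lines of earlier work are close to this question. For two-class nearest neighbor condensation, size bounds are known in terms of the margin between the classes [4] or the number of nearest enemies [5]. They do not apply here, since a PDD radius may be arbitrarily small even when no object is rejected.

The closest worst-case result is due to Har-Peled and Kumar [6]. They approximate $r$ within a constant factor by $n/k$ weighted points, combined as in the PDD rule, and within $1+\varepsilon$ in space roughly $(n/k)\varepsilon^{-d}$. Consistency, in contrast, allows no error. At a typical threshold an approximation may leave about $\varepsilon n$ objects undecided. Storing these separately and optimizing $\varepsilon$ gives roughly $n/k^{1/(d+1)}$.

For random data, laws of large numbers are known for the domination number of random geometric graphs [7] and of class cover catch digraphs [8]. In those models the radii are prescribed, or are set by a second sample. A PDD radius depends on an unbounded number of the very objects that have to be covered.

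The following results are obtained.

- In dimension $d>1$, every data set has consistent subsets of size $O(n/k^{1/d})$ on average over the threshold. This improves the exponent $1/(d+1)$ above and is optimal in $\mathbb R^d$.
- The worst-case average fraction of retained objects tends to zero with $k$ if and only if the metric space is doubling.
- CPDD meets the optimal bound. Its sampling variant, Fast CPDD, computes $O(n^2/k^{1/d})$ distances on average for a fixed sample size, where the bound in [1] is $n^2$.
- On random data the area under the size curve obeys a limit law whose constant is the same for all almost everywhere continuous densities. A companion law for NNDD proves the separation between the two rules that was observed in [1].

Section 2 fixes the notation. Section 3 treats arbitrary data sets, Section 4 the two algorithms, and Section 5 random data. Section 6 discusses the results and their limits.

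## 2 Consistent Subsets and Cells

Let $\mathcal U$ be a metric space. Distances are written $|x-y|$, and $B(x,\rho)$ is a closed ball. Let $D$ consist of $n$ objects of $\mathcal U$, with repetitions counted separately, and let $2\le k\le n$. For $y\in\mathcal U$, let $r(y)$ be the least $\rho$ such that $B(y,\rho)$ contains at least $k$ objects of $D$. The triangle inequality gives $|r(x)-r(y)|\le|x-y|$.

**Definition 2.1** ([1]): The *inliers* at threshold $\theta$ are the members of $I(\theta)=\{x\in D: r(x)\le\theta\}$. An inlier $x$ *accepts* $y$ if $|x-y|+r(x)\le\theta$. A set $S\subseteq I(\theta)$ is *consistent* if each inlier is accepted by a member of $S$.

The minimum size of a consistent subset is denoted by $M(\theta)$, and $\theta-r(x)$ is called the *slack* of $x$. The average of a function $F$ of the threshold is
$$\langle F\rangle_\tau=\frac1\tau\int_\tau^{2\tau}F(\theta)\,d\theta .$$

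**Definition 2.2:** The space $\mathcal U$ has *dimension at most $d$*, with constant $A$, if for all $\Delta>0$ and $0<t\le1$ every set of diameter at most $\Delta$ can be partitioned into at most $At^{-d}$ sets of diameter at most $t\Delta$.

This is the Assouad notion of dimension. It holds for $\mathbb R^d$ under any norm. It holds for some finite $d$ exactly when $\mathcal U$ is *doubling*, that is, when each ball is covered by a bounded number of balls of half the radius.

The next quantity controls both the optimum and the algorithms.

**Definition 2.3:** A *cell* is a nonempty set of inliers each of which accepts all the others. Let $H(\theta)$ be the minimum of $\sum_K(1+\ln|K|)$ over the partitions of $I(\theta)$ into cells $K$.

Choosing one object per cell shows that $M(\theta)\le H(\theta)$.

## 3 Worst-Case Analysis

### 3.1 The upper bound

Throughout this subsection $\mathcal U$ has dimension at most $d$ with constant $A$. In the two lemmas the metric is rescaled so that $\tau=1$. The first is a single-scale form of the packing argument behind [6].

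**Lemma 3.1:** For $0<t\le1$, the set $I(2)$ can be partitioned into at most $8^dA\,(n/k)\,t^{-d}$ sets of diameter at most $t$.

*Proof.* Take a maximal subset of $I(2)$ with mutual distances greater than $4$. The balls of radius $2$ around its members are disjoint, and each contains at least $k$ objects. Hence it has at most $n/k$ members. The concentric balls of radius $4$ cover $I(2)$, and each splits into at most $A(8/t)^d$ sets of diameter at most $t$. □

The inliers are now grouped by slack, in the manner of a Whitney decomposition. Put $t_j=2^{-j}$. Let $L_0(\theta)$ consist of the inliers with slack at least $1$. For $j\ge1$, let $L_j(\theta)$ consist of those with slack in $[t_j,2t_j)$. Averaging over the threshold saves one dimension in each of these layers.

**Lemma 3.2:** Let $A'=2\cdot8^dA$. For $\theta\in[1,2]$, the layer $L_j(\theta)$ can be partitioned into $N_j(\theta)$ cells, where
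$$\langle N_j\rangle_1\le A'\,\frac nk\,t_j^{1-d}\qquad\text{and}\qquad\langle|L_j|\rangle_1\le nt_j .$$

*Proof.* Use the partition of Lemma 3.1 with $t=t_j$, which does not depend on $\theta$. A nonempty intersection of a part with $L_j(\theta)$ has diameter at most $t_j$, and its members have slack at least $t_j$. It is therefore a cell.

For $j=0$ both bounds are immediate. Let $j\ge1$. A part $P$ meets $L_j(\theta)$ only if
$$\min_P r+t_j\le\theta<\max_P r+2t_j .$$
Since $r$ varies by at most $t_j$ on $P$, this interval has length at most $2t_j$. Summing over the parts gives the first bound. The second holds because each object belongs to $L_j(\theta)$ for an interval of thresholds of length $t_j$. □

**Theorem 3.3:** For every $D$, $k$ and $\tau>0$ the following hold, with $C$ depending only on $d$ and $A$.

1. If $d>1$, then $\langle M\rangle_\tau\le\langle H\rangle_\tau\le Cn/k^{1/d}$.
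2. If $d=1$, then $\langle M\rangle_\tau\le C(n/k)\ln k$.
3. If $d>1$ and $0<t\le1$, the inliers with slack at least $t\tau$ are accepted by a set of $W_t(\theta)$ inliers, where $\langle W_t\rangle_\tau\le C(n/k)t^{1-d}$.

*Proof.* Let $\tau=1$. Let $J$ be the largest integer with $kt_J^d\ge1$, so that $k^{-1/d}\le t_J<2k^{-1/d}$. Partition $L_0,\dots,L_J$ as in Lemma 3.2, and make each remaining inlier a cell by itself. The remaining inliers have slack in $[0,t_J)$, so their average number is at most $nt_J$.

(Point 1) For all $q,\lambda>0$ one has $1+\ln q\le\ln\lambda+q/\lambda$. Apply this to the cells of $L_j$ with $\lambda_j=kt_j^d\ge1$. Then
$$\langle H\rangle_1\le nt_J+\sum_{j=0}^J\Big(\langle N_j\rangle_1\ln\lambda_j+\frac{\langle|L_j|\rangle_1}{\lambda_j}\Big)\le nt_J+\frac nk\sum_{j=0}^Jt_j^{1-d}(1+A'\ln\lambda_j).$$
For $j=J-i$ it holds that $t_j\ge2^ik^{-1/d}$ and $\lambda_j\le2^{d(i+1)}$. Thus
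$$\langle H\rangle_1\le\frac n{k^{1/d}}\Big(2+\sum_{i\ge0}2^{-i(d-1)}\big(1+A'd(i+1)\ln2\big)\Big),$$
and the series converges.

(Point 2) The average number of cells is at most $nt_J+(J+1)A'n/k$, and $J\le\log_2k$.

(Point 3) Choose $j$ with $t_j\le t<2t_j$, and take one object from each cell of $L_0,\dots,L_j$. The bounds of Lemma 3.2 form a geometric sum. □

By Markov's inequality, Point 1 gives $M(\theta)\le Cn/(\delta k^{1/d})$ for all but a fraction $\delta$ of the thresholds in $[\tau,2\tau]$.

### 3.2 Lower bounds

The next theorem shows that the rate is optimal and that exceptional thresholds exist. It also shows that the rate is not caused by those thresholds alone.

**Theorem 3.4:** Fix a norm on $\mathbb R^d$. There are $c,C>0$ with the following properties.

1. If $n\ge Ck$, some data set has $M(1)\ge cn$ and $\langle M\rangle_1\ge cn/k^{1/d}$. For $d=1$ it has $\langle M\rangle_1\ge c(n/k)\ln k$.
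2. If $n\ge Ck^{1+1/d}$, some data set has $M(\theta)\ge cn/k^{1/d}$ for every $\theta\in[1,2]$.

*Proof.* Let $\rho=\Theta(k^{1/d})$ be the $k$-th nearest neighbor distance in $\mathbb Z^d$. Take a cubic grid $G$ with at least a sufficiently large multiple of $k$ points and with spacing $a/\rho$, where $1\le a\le2$. All its points have $r\ge a$, and at least half of them have $r=a$. For $\theta\ge a$, no slack exceeds $\theta-a$, so an inlier accepts $O\big((1+\rho(\theta-a))^d\big)$ points. Hence
$$M(\theta)\ge c'|G|\,\big(1+\rho(\theta-a)\big)^{-d}.\tag{1}$$
For $\theta\le2$, groups of objects at mutual distance greater than $2$ do not affect one another. In particular, isolated objects may be added to reach exactly $n$.

(Point 1) Take $a=1$ and $|G|=\Theta(n)$. Evaluate (1) at $\theta=1$, and integrate it over $[1,2]$.

(Point 2) Let $q=\lceil\rho\rceil$. Take $q$ mutually distant grids of $\Theta(n/q)$ points each, with $a=1+i/q$ for $0\le i<q$. For every $\theta\in[1,2]$ one of them satisfies $0\le\theta-a\le1/\rho$, and (1) applies to it. □

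Finite dimension is needed as well. Let $\sigma(k)$ be the supremum of $\langle M\rangle_\tau/|D|$ over all $\tau>0$ and all data sets $D$ in $\mathcal U$ with $|D|\ge k$.

**Theorem 3.5:** Let $\mathcal U$ be any metric space.

1. If $\mathcal U$ is doubling, then $\sigma(k)\to0$. Otherwise $\sigma(k)=1$ for every $k\ge2$.
2. If $\sigma(k)=O(k^{-1/d})$, then $\mathcal U$ has dimension at most $d+1$.

*Proof.* (Point 1) The doubling case follows from Theorem 3.3. A space that is not doubling contains arbitrarily large sets whose mutual distances lie within a factor $4$ of one another. By Ramsey's theorem, for each $\varepsilon\in(0,1)$ it contains $k$ points whose mutual distances lie in some interval $[\tau,(1+\varepsilon)\tau]$. Let $D$ consist of these points. For $(1+\varepsilon)\tau\le\theta<2\tau$ all of them are inliers and none accepts another. Thus $\sigma(k)\ge1-\varepsilon$.

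(Point 2) Let $V$ be a finite set, rescale the metric so that $V$ has diameter $1$, and suppose its mutual distances are at least $t$, where $t\le1/4$. By the usual relation between packings and coverings, it suffices to prove $|V|=O(t^{-d-1})$.

By Point 1 the space is doubling, so some $V'\subseteq V$ has diameter at most $1/4$ and size $\Omega(|V|)$. One end $p$ of a diameter of $V$ is at distance at least $1/2$ from a given point of $V'$, and hence at least $1/4$ from all of $V'$. By the pigeonhole principle there are $\tau\in[1/4,1]$ and a nonempty $W\subseteq V'$ of size $\Omega(t|V|)$ whose distances from $p$ lie in $[\tau,\tau+t/2]$.

Take $D=W\cup\{p\}$ and $k=|D|$. All values of $r$ on $D$ lie in $[\tau,\tau+t/2]$. For $\tau+t/2\le\theta<\tau+t$ every object is an inlier with slack less than $t$, so $M(\theta)=|D|$. Hence $\sigma(k)\ge t/2$, which forces $k=O(t^{-d})$ and $|V|=O(t^{-d-1})$. □

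### 3.3 Agreement with the NNDD rule on new objects

Theorem 2.4 of [1] states that PDD and NNDD agree on the training set. An arbitrary object $y$ is accepted by NNDD when $r(y)\le\theta$, so everything accepted by PDD is accepted by NNDD. The size bound shows that the converse rarely fails.

**Corollary 3.6:** Let the objects of $D$ and a test object $Y$ be drawn independently from any one distribution on a space of dimension at most $d$, where $d>1$. Let $p(\theta)$ be the probability that NNDD and the PDD rule with prototypes $I(\theta)$ disagree on $Y$. Then $\langle p\rangle_\tau\le Ck^{-1/d}$.

*Proof.* Consider the data set $D\cup\{Y\}$ with parameter $k+1$, and denote its radii by $r^+$ and its optimum by $M^+$. Then $r^+(Y)=r(Y)$, and $r^+(x)\ge r(x)$ for $x\in D$. If the rules disagree, $Y$ is therefore an inlier of the enlarged set that is accepted only by itself. Such inliers belong to every consistent subset. By exchangeability, $p(\theta)\le\mathbb E M^+(\theta)/(n+1)$, and Theorem 3.3 applies. □

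## 4 The CPDD and Fast CPDD Algorithms

Both algorithms are considered with their two tuning parameters at the default value $1$. The *gain* of an inlier is the number of inliers that it accepts and that the current subset does not. CPDD repeatedly inserts an inlier of largest gain until the subset is consistent.

Combining Theorem 3.3 with the approximation factor of [1] would lose a factor $\ln n$. The standard pricing argument for greedy set cover [9], applied to cells, avoids this loss.

**Theorem 4.1:** CPDD returns at most $H(\theta)$ prototypes. In dimension $d>1$ the average size of its output over $[\tau,2\tau]$ is thus $O(n/k^{1/d})$.

*Proof.* When a prototype of gain $g$ is inserted, charge $1/g$ to each newly accepted inlier. If a cell $K$ has $i$ unaccepted members at that moment, each of its members has gain at least $i$, so $g\ge i$. The total charge to $K$ is therefore at most $\sum_{i=1}^{|K|}1/i\le1+\ln|K|$. □

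Fast CPDD [1, Fig. 3] works in rounds. In each round it draws a uniform sample of at most $s$ objects among those neither accepted nor drawn before, and computes their distances to all of $D$. The inliers of the sample form a set $P$, which is added to a pool $E$. The algorithm then inserts members of $E$ of largest gain until it has inserted a member of $P$. It halts as soon as no member of $E$ has positive gain. As noted in [1], this may happen before all inliers are accepted.

**Theorem 4.2:** The expected number of rounds of Fast CPDD is at most $4H(\theta)+2$. In dimension $d>1$, in expectation and on average over $[\tau,2\tau]$, it thus computes $O(sn^2/k^{1/d})$ distances and returns $O(sn/k^{1/d})$ prototypes.

*Proof.* Fix a partition attaining $H(\theta)$, and number the members of each cell $K$ by $1,\dots,|K|$. Sort all these numbers as $b_1\le b_2\le\cdots$, so that $\sum_i1/b_i\le H(\theta)$. Put $\beta(u)=b_{\lceil u/2\rceil}$.

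Suppose $u\ge1$ inliers are unaccepted at the start of a round. Call one of them *heavy* if its cell has at least $\beta(u)$ unaccepted members. The number of the others is at most
$$\sum_K\min\{|K|,\beta(u)-1\}=|\{i:b_i<\beta(u)\}|<u/2 .$$
Call the round *productive* if its first insertion has gain at least $\beta(u)$. This happens whenever the enlarged pool contains a heavy object. A productive round lowers the potential $\sum_{i=1}^u1/\beta(i)$ by at least $1$. The potential starts at no more than $2H(\theta)$, so at most $2H(\theta)$ rounds are productive.

Now condition on the past. If the pool already contains a heavy object, the round is productive. If $P$ is empty, the round is the last one. In the remaining case no heavy object was drawn in an earlier round, so heavy objects make up at least half of the inliers available for sampling. The first inlier drawn is uniform among those available. Hence every round is productive or last with conditional probability at least $1/2$, and the expected number of rounds is at most $2(2H(\theta)+1)$.

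Each round computes at most $sn$ distances and adds at most $s$ objects to the pool. Theorem 3.3 completes the proof. □

The statistical tests discussed in [1] take $k$ proportional to $n$. In that setting the model has average size $O(n^{1-1/d})$, and Fast CPDD computes $O(sn^{2-1/d})$ distances.

## 5 Analysis on Random Data

In this section $D=\{X_1,\dots,X_n\}$ is an independent sample in Euclidean $\mathbb R^d$, $d\ge2$, from a density $f$ that is continuous almost everywhere. No condition is placed on the support or the tails. It is assumed that $k\to\infty$ and $k/n\to0$. Let $X$ have density $f$, let $\omega$ be the volume of the unit ball, and put
$$\theta_n=\Big(\frac{k}{\omega n}\Big)^{1/d}.$$

For a finite set $V$, let $\operatorname{dom}(V,t)$ be the least size of a subset of $V$ that comes within distance $t$ of every point of $V$. Let $\Pi_{\lambda,\ell}$ be a Poisson process of intensity $\lambda$ in a cube of side $\ell$. By Mitsche and Penrose [7, Theorems 2.1 and 3.2], the limit
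$$g(\omega\lambda t^d)=\lim_{\ell\to\infty}\frac{\mathbb E\operatorname{dom}(\Pi_{\lambda,\ell},t)}{\lambda\ell^d}\tag{2}$$
exists for $\lambda,t>0$. By scaling, it depends only on the mean degree $\omega\lambda t^d$. Define
$$\kappa_d=\int_0^\infty g(v^d)\,dv .$$

**Proposition 5.1:** It holds that $\Gamma(1+1/d)\le\kappa_d\le\big(d/(d-1)\big)^2$. In particular, $\kappa_d\to1$ as $d\to\infty$.

*Proof.* Isolated points belong to every dominating set, so $g(\mu)\ge e^{-\mu}$. For the upper bound use the classical random choice: keep each point with probability $p$, and add the points left undominated. This gives $g(\mu)\le p+e^{-p\mu}$, hence $g(\mu)\le(1+\ln\mu)/\mu$ for $\mu\ge1$. Also $g\le1$. Integration gives the two bounds. □

### 5.1 The limit law for the PDD rule

**Theorem 5.2:** For every continuous $\varphi$ with compact support in $(0,\infty)$,
$$\frac{k^{1/d}}n\int_0^\infty\varphi\Big(\frac\theta{\theta_n}\Big)M(\theta)\,\frac{d\theta}\theta\ \longrightarrow\ \kappa_d\,\mathbb E\,\varphi\big(f(X)^{-1/d}\big)\qquad\text{in }L^1 .$$

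The limiting measure has total mass $\kappa_d$. Thus the density decides at which thresholds the prototypes are needed, but it has no influence on the total area.

For the proof, multiply the sample and the thresholds by $n^{1/d}$. The spacing between objects is then of order $1$, and $\theta_n$ becomes $R=(k/\omega)^{1/d}\to\infty$. The main step is to show that $r$, which is only known to be 1-Lipschitz, decreases very slowly away from a typical object. This must hold at all distances simultaneously, since otherwise one distant prototype with large slack could accept many objects with small slack.

For $0<\varepsilon<1$, call $x\in D$ *$\varepsilon$-regular* if
$$r(y)\ge r(x)-\varepsilon(1+|x-y|)\qquad\text{for all }y\in\mathbb R^d.$$

**Lemma 5.3:** Let $x=n^{1/d}X_1$. Then $r(x)/R\to f(X_1)^{-1/d}$ in probability. For each $\varepsilon$, the object $x$ is $\varepsilon$-regular with probability tending to $1$.

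*Proof.* By bounded convergence, it suffices to argue conditionally on $X_1=z$, where $z$ is a continuity point of $f$ with $\lambda=f(z)>0$. For each fixed $u$, the density of the other rescaled objects is $(\lambda+o(1))/n$ uniformly on $B(x,uR)$, because $k/n\to0$. Their number in this ball is binomial with mean $(\lambda u^d+o(1))k$. This proves the first claim.

Now condition also on $r(x)=\rho$, where it may be assumed that $\rho/R=\lambda^{-1/d}+o(1)$. Let $B=B(x,\rho)$. Apart from $x$ and one object on the boundary, there are $k-2$ *inner* objects and $n-k$ *outer* objects. They are independent, and follow the sampling law restricted to $B$ and to its complement, respectively. Within distance $3\rho/\varepsilon$ of $x$, each kind has intensity $\lambda+o(1)$ uniformly on its own side of the boundary.

Fix $y$, and put $h=|x-y|$ and $\rho'=\rho-\varepsilon(1+h)/2$. If $\rho'<0$, then $r(y)>\rho'$ trivially. Otherwise $h\le2\rho/\varepsilon$. Let $B'=B(y,\rho')$, let $v$ be the volume of $B'\setminus B$, and let $v+\Delta$ be the volume of $B\setminus B'$. Then
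$$\Delta=\omega(\rho^d-\rho'^{\,d})\ge\tfrac12\omega\varepsilon\rho^{d-1}(1+h),\qquad v\le\omega\big((\rho+h)^d-\rho^d\big)\le C_\varepsilon\Delta .$$

The ball $B$ contains exactly $k$ objects. So if $r(y)\le\rho'$, the number of outer objects in $B'\setminus B$ is at least the number of inner objects in $B\setminus B'$. Both numbers are binomial with mean $O(\Delta)$. Since $v\le C_\varepsilon\Delta$, for large $n$ the first mean is at most $\lambda(v+\Delta/4)$ and the second is at least $\lambda(v+3\Delta/4)$, uniformly in $y$. One of the two numbers must then deviate from its mean by at least $\lambda\Delta/4$. Bernstein's inequality gives
$$\Pr\big(r(y)\le\rho'\big)\le2\exp\big(-c\rho^{d-1}(1+h)\big),$$
where $c>0$ depends only on $d$, $\lambda$ and $\varepsilon$.

Sum this bound over $y\in x+\delta\mathbb Z^d$, with $\delta$ chosen so that every point is within $\varepsilon/4$ of this lattice. The sum tends to $0$, since $\rho^{d-1}\to\infty$. When none of these events occurs, the Lipschitz property gives, for every $y\in\mathbb R^d$,
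$$r(y)\ge\rho-\tfrac\varepsilon2\big(1+|x-y|+\tfrac\varepsilon4\big)-\tfrac\varepsilon4\ge\rho-\varepsilon(1+|x-y|).\qquad\square$$

*Proof of Theorem 5.2.* Put $\psi(u)=\varphi(u)/u$. By linearity, assume $0\le\psi\le1$. In the rescaled coordinates, the left side of the theorem equals $\omega^{1/d}J_n$, where
$$J_n=\frac1n\int_0^\infty\psi(\theta/R)\,M(\theta)\,d\theta .$$
Let $w(z)=\psi(f(z)^{-1/d})$, with $w(z)=0$ if $f(z)=0$. This function is continuous wherever $f$ is.

Fix $T\ge1$, $\ell>0$ and $\eta\in(0,1)$. Choose $\varepsilon$ so small that
$$\varepsilon(1+\ell\sqrt d)\le\eta\qquad\text{and}\qquad\frac{\varepsilon(T+1)}{1-\varepsilon}\le\eta .$$
Tile the rescaled space by cubes $Q$ of side $\ell$. Let $V_Q=D\cap Q$, and let $w_Q$ be the value of $w$ at the point corresponding to the center of $Q$. Define
$$G(V)=\int_0^T\operatorname{dom}(V,t)\,dt\le T|V|,\qquad Z_n=\frac1n\sum_Qw_Q\,G(V_Q).$$
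The proof compares $J_n$ with $Z_n$ and then finds the limit of $Z_n$.

(Good cubes) Call an object $x\in V_Q$ *good* if it is $\varepsilon$-regular and $|\psi(\theta/R)-w_Q|\le\eta$ whenever $|\theta-r(x)|\le T+1$. By Lemma 5.3 and continuity, a given object is good with probability tending to $1$. Call a nonempty cube good if all its objects are good, and let $n_0$ be the number of objects in the other cubes.

For any $m$, the number $n_0$ is at most $m$ times the number of objects that are not good, plus the number of objects in cubes with more than $m$ objects. Given $X_1=z$ at a continuity point, the mean number of other objects in its cube tends to $\ell^df(z)$. Letting $n\to\infty$ and then $m\to\infty$ gives $\mathbb En_0=o(n)$.

For a good cube put $r_Q=\min_{V_Q}r$. Regularity gives $r_Q\le r(x)\le r_Q+\eta$ for all $x\in V_Q$.

(Upper bound) At threshold $\theta$, build a consistent subset from three parts.

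- For the inliers with slack at least $T$, use Theorem 3.3(3). The support of $\psi(\cdot/R)$ is covered by boundedly many intervals $[\tau,2\tau]$ with $\tau=\Theta(R)$. The contribution to $nJ_n$ is $O\big(R\,(n/k)(T/R)^{1-d}\big)\le CnT^{1-d}$, where $C$ depends only on $d$ and $\psi$.
- Outside the good cubes, take every inlier with slack less than $T$. The contribution is at most $Tn_0$.
- In a good cube put $t=\theta-r_Q$. If $0\le t<\eta$, take all its inliers. If $\eta\le t<T+\eta$, all its objects have slack at least $t-\eta$, so $\operatorname{dom}(V_Q,t-\eta)$ of them suffice. Larger $t$ is handled by the first part. The contribution is at most $(w_Q+\eta)(G(V_Q)+\eta|V_Q|)$.

Adding these, for large $n$,
$$J_n\le Z_n+CT^{1-d}+(T+2)\eta+Tn_0/n.\tag{3}$$

(Lower bound) Let $S$ be consistent at $\theta$, and let $Q$ be a good cube with $t=\theta-r_Q\in[\eta,T]$. Every $x\in V_Q$ is an inlier, so it is accepted by some $y\in S$. By regularity of $x$,
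$$|x-y|\le\theta-r(y)\le t+\varepsilon(1+|x-y|).$$
Hence $|x-y|\le t+\eta\le T+1$. Let $b_Q$ be the number of objects of $V_Q$ within distance $T+1$ of the boundary of $Q$. These objects, together with $S\cap Q$, dominate $V_Q$ at radius $t+\eta$. Thus
$$|S\cap Q|\ge\max\{0,\ \operatorname{dom}(V_Q,t+\eta)-b_Q\}.$$
The integral of the right side over $t\in[\eta,T]$ lies between $G(V_Q)-2\eta|V_Q|-Tb_Q$ and $T|V_Q|$. On this range $\psi(\theta/R)\ge w_Q-\eta$. Summing over the good cubes gives
$$J_n\ge Z_n-(T+2)\eta-\frac{Tn_0}n-\frac Tn\sum_Qb_Q.\tag{4}$$

(The limit) In the original coordinates, let $Q(z)$ be the cube containing $z$, and let $f_n(z)$ be the average of $f$ over it. Then $f_n\to f$ almost everywhere and in $L^1$. It follows that
$$\limsup_{n\to\infty}\ \frac1n\,\mathbb E\sum_Qb_Q\le\frac{2d(T+1)}\ell.\tag{5}$$
Moreover,
$$\mathbb EZ_n=\int w_{Q(z)}\,\ell^{-d}\,\mathbb EG(V_{Q(z)})\,dz .$$
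At a continuity point $z$, the set $V_{Q(z)}$ converges in total variation, after translation, to $\Pi_{f(z),\ell}$, and its cardinality is uniformly integrable. The integrand is at most $Tf_n(z)$. By the generalized dominated convergence theorem,
$$\mathbb EZ_n\to\zeta_{T,\ell}:=\int w(z)\,\ell^{-d}\,\mathbb EG(\Pi_{f(z),\ell})\,dz .$$

Adding a point to $V$ raises $\operatorname{dom}(V,t)$ by at most $1$. Deleting a point raises it by at most a constant depending on $d$, because a ball of radius $t$ splits into boundedly many sets of diameter at most $t$. So moving one object changes $Z_n$ by $O(T/n)$. The Efron–Stein inequality [10] gives $\operatorname{Var}Z_n=O(T^2/n)$. Together with (3)–(5), this yields
$$\limsup_{n\to\infty}\ \mathbb E|J_n-\zeta_{T,\ell}|\le CT^{1-d}+(T+2)\eta+\frac{2dT(T+1)}\ell .$$

Let $\eta\to0$, then $\ell\to\infty$, then $T\to\infty$. The right side tends to $0$. By (2), dominated convergence in $\ell$, and monotone convergence in $T$, the constant $\zeta_{T,\ell}$ tends to
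$$\int w(z)f(z)\int_0^\infty g(\omega f(z)t^d)\,dt\,dz=\kappa_d\,\omega^{-1/d}\,\mathbb E\,\varphi\big(f(X)^{-1/d}\big).$$
Multiplying by $\omega^{1/d}$ completes the proof. □

Return to the original coordinates, and let $e(\theta)=1-|I(\theta)|/n$ be the empirical error. Suppose $0<a<b$ are not atoms of $f(X)^{-1/d}$. Approximating the indicator of $[a,b]$ from both sides, and using the first claim of Lemma 5.3, gives in probability
$$\int_{a\theta_n}^{b\theta_n}\frac{M(\theta)}n\,\frac{d\theta}\theta=\frac{\kappa_d}{k^{1/d}}\Big(e(a\theta_n)-e(b\theta_n)+o(1)\Big).\tag{6}$$
In words, the area under the size curve over a range of thresholds is proportional to the drop in empirical error over that range.

### 5.2 Comparison with the condensed NNDD rule

Let $M'(\theta)$ be the least size of a set $S\subseteq D$ that has at least $k$ members within distance $\theta$ of every inlier. These sets are the reference consistent subsets of [2] for the infinity norm.

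**Theorem 5.4:** Let $u>0$ and $\lambda=u^{-d}$, and suppose $\Pr(f(X)=\lambda)=0$. Then
$$\frac{M'(u\theta_n)}n\to\lambda\operatorname{vol}\{f>\lambda\}\qquad\text{in probability.}$$
The integral of this limit with respect to $du/u$ over $(0,\infty)$ equals $1/d$.

*Proof.* In this proof a *ball* has radius $u\theta_n$, and hence volume $k/(n\lambda)$. Fix $\eta>0$. Mark each object $x$ independently with probability $p(x)$, where $p(x)=\min\{1,(1+\eta)\lambda/f(x)\}$ if $f(x)>\lambda$, and $p(x)=0$ otherwise.

Condition on $X_1=z$, a continuity point with $f(z)\notin\{0,\lambda\}$. In probability, and uniformly over the balls containing $z$, a ball holds $(f(z)/\lambda+o(1))k$ objects, of which $(p(z)f(z)/\lambda+o(1))k$ are marked. Indeed, for fixed $\delta\in(0,1)$, each such ball lies between two members of a family of boundedly many balls of radii $(1\pm\delta)u\theta_n$, and Chebyshev's inequality applies to these.

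Call an object $x$ *high* if $f(x)>\lambda$ and every ball containing $x$ holds at least $k$ marked objects and at most $(1+\eta)kf(x)/\lambda$ objects. Call it *low* if every ball containing it holds fewer than $k$ objects. By the above, the expected number of objects that are neither is $o(n)$.

(Upper bound) Let $S$ consist of the marked objects and of those that are neither high nor low. The ball around an inlier holds at least $k$ objects, none of them low. Either one of them is high, or all of them belong to $S$. In both cases the ball contains at least $k$ members of $S$. By the law of large numbers, $|S|/n\le(1+\eta)\lambda\operatorname{vol}\{f>\lambda\}+o(1)$.

(Lower bound) Give each high object $x$ the weight $\lambda/f(x)\le1$. The total weight is $n(\lambda\operatorname{vol}\{f>\lambda\}+o(1))$. Any ball has weight at most $(1+\eta)k$, as is seen by applying the definition to its heaviest high object. High objects are inliers, so each lies in at least $k$ of the balls centered at the members of a feasible set $S$. Double counting shows that $(1+\eta)|S|$ is at least the total weight.

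Letting $\eta\to0$ proves the limit. Finally, the substitution $\lambda=u^{-d}$ turns the integral into $\frac1d\int_0^\infty\operatorname{vol}\{f>\lambda\}\,d\lambda=\frac1d$. □

## 6 Discussion and Conclusions

The decay with $k$ observed in [1] is guaranteed in every doubling space, and in $\mathbb R^d$, $d\ge2$, its exact worst-case rate is $k^{-1/d}$. Random data from any density considered here is within a constant factor of that worst case. On such data even an optimally condensed NNDD rule keeps a fixed fraction of the objects. The advantage of PDD in area is therefore of order $k^{1/d}$: it is unbounded in $k$, but it grows slowly when the intrinsic dimension is large.

Formula (6) can be set against the largest two-dimensional normal experiment of [1], where $n=10^6$, $k\approx10^3$ and $e\approx0.003$. For this density the limiting error is proportional to $\theta^{-2}$. Reading (6) at a single threshold then suggests $2\kappa_2en/\sqrt k\approx190\,\kappa_2$ prototypes, which is between about 170 and 760 by Proposition 5.1. The reported number is 431. This is only an illustration, since the theorem concerns integrals over thresholds and optimal subsets. A limit law at a single threshold, and the exact constant for the greedy algorithm, remain open.
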